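# Statistical Query Learnability Does Not Extend to Massart Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Massart noise, each label is flipped with an instance-dependent probability of at most η, and the standard goal is error η+ε. Every class that is learnable with statistical queries (SQ) remains learnable when the flip probability is constant. Previous work extends this fact to Massart noise only for correlational queries, or when the flip probabilities are revealed. We show that no general extension exists. We construct a class of size parameter $p$ that is SQ-learnable in polynomial time under every distribution, but whose SQ complexity under Massart noise is $p^{\Theta(\log(1/\epsilon))}$. The lower bound is unconditional, and holds for every fixed η ∈ (0,1/2) under the uniform marginal. If only queries are counted, a second class raises the exponent to $\Omega(\log^2(1/\epsilon))$.

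## 1. Introduction

Kearns (1998) proved that any SQ algorithm can be made to tolerate random classification noise (RCN), in which all labels are flipped with the same probability η (Angluin & Laird, 1988). This theorem is the main general source of noise-tolerant learners. Massart noise (Sloan, 1988; Massart & Nédélec, 2006) lets an adversary lower the flip probability on instances of its choice.

Less noise can make learning harder. For halfspaces, SQ algorithms cannot efficiently get the error substantially below η, even when the best classifier is far more accurate (Diakonikolas & Kane, 2022; Nasser & Tiegel, 2022). The benchmark is therefore η+ε, the error that Kearns' theorem would have given if the adversary had done nothing. Diakonikolas et al. (2019) reached this benchmark for halfspaces and asked which other classes admit Massart learners. The natural candidate answer is that all SQ-learnable classes do. Chen et al. (2020) proved this for learners that use only correlational queries. Anagnostides et al. (2021) proved it when each example comes with its flip probability.

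This work shows that the candidate answer is false in the SQ model. We give a class with a polynomial-time, distribution-free SQ learner for which error η+ε cannot be reached with polynomial SQ complexity, and we determine that complexity up to a constant in the exponent. We then show that an even larger overhead is necessary for general classes. All proofs are in Appendix A.

## 2. Problem Setup and Background

### 2.1. Noise Models and Statistical Queries

Let $\mathcal X$ be finite, and let $P$ be a distribution on $\mathcal X\times\{0,1\}$ with marginal $D$ on $\mathcal X$. Write $\mathrm{err}(h)=P(h(x)\ne y)$. We call $P$ an *η-Massart instance* of a class $\mathcal C$ if some $c\in\mathcal C$ satisfies
$$P(y\neq c(x)\mid x)\le\eta\quad\text{for all }x.$$
The instance is *noise-free* if this holds with η = 0.

A *statistical query* of tolerance τ is a function $\psi:\mathcal X\times\{0,1\}\to[0,1]$. The oracle answers with any number within τ of $\mathbb E_P\psi$. An algorithm has *SQ complexity* $Q$ if it makes at most $Q$ queries, each of tolerance at least $1/Q$. All our upper bounds hold for every marginal $D$.

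### 2.2. Noise as a Mixture

Suppose that only negative labels are flipped, with probability $\pi(x)$. The examples labeled 1 then have the unnormalized law
$$D|_{c=1}+\pi\cdot D|_{c=0}.$$
If π is constant, this is a mixture of $D$ and the law of the true positives, and the learner can subtract $D$.

Our adversary keeps π = η almost everywhere. It lowers π so that the mixture has the same low-order moments as $(\eta+\delta)D$, for a small δ > 0. The labels then look like independent coins of bias η+δ.

The difficulty is to do this for a class that is learnable without noise under *every* marginal. We arrange that any distribution on the positives either has large atoms or reveals the whole concept through moments of order one or two.

### 2.3. Two Standard Tools

The first tool is the pairwise correlation bound of Blum et al. (1994) and Szörényi (2009).

**Lemma 2.1.** *Let $\rho\le1/2$. Let $P_1,\dots,P_J$ have marginal $D$ and satisfy $P_\theta(y=1\mid x)=\rho+\varphi_\theta(x)$, where $|\mathbb E_D\varphi_\theta\varphi_{\theta'}|\le\tau^2/2$ for $\theta\ne\theta'$. For every algorithm making $Q$ queries, there are a θ and an oracle of tolerance τ for $P_\theta$ such that the output has error at least $\rho-\tau$, except with probability at most $2(Q+1)/(\tau^2J)$.*

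The second tool disposes of large atoms.

**Lemma 2.2.** *Let $\sigma,\epsilon\in(0,1)$. With $O(\sigma^{-1}\log|\mathcal X|)$ queries of tolerance $\sigma\epsilon/16$, one can efficiently find a set $T$ and a classifier $h_0$ with the following properties. The set $T$ has at most $2/\sigma$ points and contains every $x$ with $D(x)\ge\sigma$. For every classifier $c$,*
$$D(c(x)=1,\ x\notin T)\le\epsilon/2\quad\Longrightarrow\quad \mathrm{err}(h_0)\le\mathrm{err}(c)+3\epsilon/4 .$$

Each of our learners builds a list that contains the target $c$ whenever
$$D(c(x)=1,\ x\notin T)>\epsilon/2. \tag{1}$$
It then estimates the errors of $h_0$ and of the listed concepts with tolerance ε/8, and returns the best one. By Lemma 2.2, the result has error at most $\mathrm{err}(c)+\epsilon$.

## 3. Separating Statistical Queries from Massart Noise

Let $p$ be a sufficiently large prime, and put $\omega=e^{2\pi i/p}$ and $\Lambda=\lceil2^{15}\ln p\rceil$. The class is specified by a public table
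$$Z=(G,U):\mathbb F_p\times\mathbb F_p\to\Gamma,\qquad \Gamma=\{\pm1\}\times\mathbb F_p .$$

**Proposition 3.1.** *With probability $1-o(1)$, a uniformly random table has the following two properties.*

*(P1) For every $v\in[0,1/\Lambda]^{\mathbb F_p}$ with $\|v\|_1\le2$, fewer than Λ rows $a$ satisfy $\sum_b v(b)G(a,b)\ge1/32$.*

*(P2) For all $a\ne a'$, all characters $\chi,\chi'$ of Γ that are not both trivial, and all $\xi\in\mathbb F_p$,*
$$\big|\mathbb E_b\,\chi(Z(a,b))\,\chi'(Z(a',b))\,\omega^{\xi b}\big|\le p^{-1/3}.$$

Fix such a table. Let $k^*=\lfloor\ln p/(200\ln\ln p)\rfloor$. For $1\le k\le k^*$, put $t=128k$ and $s=96k$. The choice of $k^*$ ensures that
$$(4\Lambda)^t\le p. \tag{2}$$

An instance is a polynomial $x$ over $\mathbb F_p$ of degree less than $s$. For a polynomial θ of degree less than $k$, define
$$z_i=G(\theta(i),x(i))\quad(i\in[t]),\qquad M_\theta(x)=\#\{i:z_i=-1\},\qquad u=\sum_{i=1}^tU(\theta(i),x(i)).$$
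We identify $u\in\mathbb F_p$ with an integer in $\{0,\dots,p-1\}$. For $r\in\{0,\dots,p\}$, the concept is
$$c_{k,\theta,r}(x)=\mathbb 1\{M_\theta(x)\le2k\ \text{ and }\ u<r\}.$$

Let $\mathcal C_p$ be the set of all these concepts. Their common domain is $\mathbb F_p^{96k^*}$, and $c_{k,\theta,r}$ reads the first $96k$ coordinates as the coefficients of $x$. With one-hot encoding of the coordinates, $\mathcal C_p$ is a class of polynomial-size circuits on $O(p\log p)$ bits.

**Theorem 3.2 (Separation with an Efficient Learner).** *There is an absolute constant $a_0>0$ such that the following hold for all large primes $p$ and all $\epsilon\in(0,1/2)$.*

1. *On noise-free instances, $\mathcal C_p$ can be learned to error ε in time $\mathrm{poly}(p,1/\epsilon)$, with queries of tolerance $\epsilon^2/(800p)$.*
2. *For every $\eta\in(0,1/2)$ there is an $\epsilon_0>0$ with the following property. If $p^{-1/\ln\ln p}\le\epsilon\le\epsilon_0$, then every algorithm of SQ complexity $p^{a_0\log_2(1/\epsilon)}$ has error above η+ε, with probability at least 0.99, on some η-Massart instance of $\mathcal C_p$ with uniform marginal.*
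3. *For every $P$, error $\min_{c\in\mathcal C_p}\mathrm{err}(c)+\epsilon$ can be reached with time and SQ complexity $p^{O(\log(1/\epsilon))}$.*

By part 1 and Kearns' theorem, $\mathcal C_p$ is learnable in polynomial time under RCN. Part 2 excludes SQ complexity $f(\epsilon)\,\mathrm{poly}(p)$ under Massart noise, for every function $f$. Part 3 shows that the exponent is tight. Thus, for this class, reaching η+ε under Massart noise is as hard as agnostic learning, up to a constant in the exponent.

Part 2 follows from a more precise statement.

**Proposition 3.3.** *Let $25\le k\le k^*$, $\ 2/p\le\eta<1/2$ and $0<\delta\le\min\{\eta2^{-256k-3},\,1/2-\eta\}$. Every algorithm making at most $p^{k/2}$ queries of tolerance $p^{-k/8}$ has error at least*
$$\eta+\delta-p^{-k/8},$$
*with probability at least $1-4p^{-k/4}$, on some η-Massart instance of $\mathcal C_p$ with uniform marginal. In this instance only negative labels are flipped.*

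For $\eta=1/2-2^{-256k-5}$ we may take $\eta+\delta=1/2$. At this noise rate even weak learning is hard.

One might hope that the overhead in part 3 suffices for every SQ-learnable class. It does not.

**Theorem 3.4 (A Larger Gap in Query Complexity).** *For every $\eta\in(0,1/2)$ there is an $\epsilon_0>0$ with the following property. For all large $m$ and all $\epsilon\in[\exp(-m^{1/10}),\epsilon_0]$, there is a class such that:*

1. *On noise-free instances, any error ε′ can be reached with SQ complexity $\mathrm{poly}(m,1/\epsilon')$. The polynomial does not depend on ε.*
2. *Reaching error η+ε with probability above 0.01 on η-Massart instances with uniform marginal requires SQ complexity $m^{\Omega(\log^2(1/\epsilon))}$.*

The learner in Theorem 3.4 is efficient in queries only.

## 4. Learning by Subsampling and Decoding

Both learners in Theorem 3.2 keep only the examples accepted by a function $\alpha(x,y)\in\{0,1\}$, and decode θ from the accepted instances. They differ in the choice of α. We describe them for one value of $k$. The full learners try every $k\le k^*$ and pool the candidates.

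### 4.1. Method

> **Algorithm 1: Decode(α, μ)**
>
> 1. With tolerance $\mu/(400p)$, estimate $\mathbb E\alpha$, and estimate $\mathbb E[\alpha\mathbb 1\{x(i)=b\}]$ for all $i\in[t]$ and $b\in\mathbb F_p$. Replace negative answers by 0.
> 2. If the first estimate is below μ/2, return the empty list. Otherwise divide the other estimates by it to obtain $\hat\nu_i(b)$.
> 3. Let $B_i=\{b:\hat\nu_i(b)>1/\Lambda\}$ and $S_i(a)=\sum_{b\notin B_i}\hat\nu_i(b)G(a,b)$.
> 4. Let $A_i=\{a:S_i(a)\ge1/32\}$.
> 5. By interpolation, list every θ of degree less than $k$ with $\theta(i)\in A_i$ for at least $k$ indices $i$.

**Lemma 4.1.** *Algorithm 1 makes $tp+1$ queries, performs $\mathrm{poly}(p)$ operations, and lists at most $p$ polynomials. Let ν be the law of $x$ given α = 1. The list contains θ whenever*
$$\mathbb E\alpha\ge\mu,\qquad \max_x\nu(x)\le\frac1{2p},\qquad \mathbb E_\nu M_\theta\le4k .$$

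### 4.2. Choosing the Acceptance Function

**Clean labels.** We accept the positive examples outside $T$. All of them have $M_\theta\le2k$, so one call to Algorithm 1 suffices.

**Corrupted labels.** The examples labeled 1 may now be dominated by false positives, so we ignore the labels. We guess $j=O(\log(1/\epsilon))$ values of θ and accept $x$ if the corresponding signs $z_i$ are all +1. This keeps a $\mathrm{poly}(\epsilon)$ fraction of the true positives, and a much smaller fraction of the instances with $M_\theta>4k$. The guesses account for the cost $p^{O(j)}$. Zhu et al. (2023) use subsampling in the same way for mixture proportion estimation, thinning a contaminating component until a method for the simpler case applies.

## 5. Comparison with Previous Work

**General simulations.** Chen et al. (2020) observe that a correlational query to a Massart instance equals, up to scale, the same query to a noise-free instance with a reweighted marginal. This gives no access to label-independent statistics of the reweighted marginal. Anagnostides et al. (2021) avoid the problem by revealing the flip probabilities. Theorem 3.2 shows that some such restriction or side information is necessary.

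**Lower bounds for halfspaces.** The bounds of Diakonikolas & Kane (2022), Nasser & Tiegel (2022) and Diakonikolas et al. (2022) concern error below η, or close to the optimum. They cannot apply to η+ε, because halfspaces can be learned to that error.

**Boosting.** Diakonikolas et al. (2021) boost Massart weak learners to error η+ε, provided that the weak learner tolerates noise rates close to 1/2. By part 3 of Theorem 3.2, $\mathcal C_p$ has a polynomial-time SQ weak learner at every fixed noise rate. By part 2, this is not enough for a fully polynomial SQ learner.

**Techniques.** Our adversaries use moment matching, as in Diakonikolas et al. (2017) and the halfspace bounds above. Composing a function without low-degree terms with a pseudorandom table is the idea of the pattern matrix method (Sherstov, 2011). Property (P1) says that a random table is a two-source extractor (Chor & Goldreich, 1988). Bounding products along Reed–Solomon codewords through the dual code follows Benhamouda et al. (2018). A split between large atoms and spread distributions appears in the analysis of lines by Feldman (2017). The new element is a class whose positives can be decoded under every spread distribution, while noise can still hide them.

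## 6. Conclusion

Kearns' theorem does not extend to Massart noise, even when the goal is only error η+ε, the marginal is uniform, and η is an arbitrarily small constant. Our lower bounds apply to SQ algorithms rather than to all efficient algorithms, and our classes are specified by random tables. We leave open whether a superpolynomial gap can occur when η and ε are both fixed.

## A. Proofs

### A.1. Proof of Lemma 2.1

Let $|g|\le1$ and $A=\{\theta:|\mathbb E_D\varphi_\theta g|>\tau\}$. With suitable signs, Cauchy–Schwarz gives
$$|A|\tau\le\Big\|\sum_{\theta\in A}\pm\varphi_\theta\Big\|_{L^2(D)}\le\sqrt{|A|+|A|^2\tau^2/2}.$$
Hence $|A|\le2/\tau^2$.

Let $P_0=D\times\mathrm{Bernoulli}(\rho)$. For any query,
$$\mathbb E_{P_\theta}\psi-\mathbb E_{P_0}\psi=\mathbb E_D\big[\varphi_\theta\cdot(\psi(\cdot,1)-\psi(\cdot,0))\big].$$
So the answer $\mathbb E_{P_0}\psi$ is valid for all but $2/\tau^2$ values of θ. Let the oracle give this answer whenever it is valid, and the exact answer otherwise.

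Fix the coins of the algorithm and run it with the answers of $P_0$. Treat the error of its output as one more query. Under $P_0$, this error is at least ρ. For all but $2(Q+1)/\tau^2$ values of θ, the run under $P_\theta$ is the same and the error is at least $\rho-\tau$. Averaging over the coins and a uniform θ completes the proof. ∎

### A.2. Proof of Lemma 2.2

Encode instances in binary and search the tree of prefixes level by level. Keep a prefix when its estimated mass is at least $3\sigma/4$. Every prefix of mass at least σ is kept, and every kept prefix has mass at least σ/2. So at most $2/\sigma$ prefixes survive at each level. Let $T$ be the set of surviving leaves.

For $x\in T$, estimate $P(x,0)$ and $P(x,1)$, and let $h_0(x)$ be the label with the larger estimate. Put $h_0=0$ outside $T$. Relative to $c$, the additional error on $T$ is at most $2(\sigma\epsilon/16)|T|\le\epsilon/4$. Outside $T$, the two classifiers differ only where $c=1$. ∎

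### A.3. Proof of Proposition 3.1

**(P1).** Take sets $A,B\subseteq\mathbb F_p$ with $|A|=\Lambda$ and $|B|\le2\Lambda$. Hoeffding's inequality gives
$$\Pr\Big(\sum_{A\times B}G\ge\Lambda^2/32\Big)\le e^{-\Lambda^2/4096}\le p^{-8\Lambda}.$$
There are at most $p^{4\Lambda}$ such pairs, so with probability $1-o(1)$ all these sums are below $\Lambda^2/32$.

For $v$ as in (P1), the vector $\Lambda v$ is a convex combination of indicators of sets of size at most 2Λ. Thus $\sum_{a\in A}\sum_bv(b)G(a,b)<\Lambda/32$ for every $A$ of size Λ. This implies (P1).

**(P2).** The $p$ terms of the average are independent, have modulus one, and have mean zero. Hoeffding's inequality for the real and imaginary parts bounds the failure probability by $4\exp(-p^{1/3}/4)$. There are at most $4p^5$ choices of $(a,a',\chi,\chi',\xi)$. ∎

### A.4. Proof of Lemma 4.1

If the algorithm passes step 2, each $\hat\nu_i(b)$ is within
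$$\frac{2\mu/(400p)}{\mu/2}=\frac1{100p}$$
of $\nu(x(i)=b)$. Hence $\|\hat\nu_i\|_1\le1.01$ and $|B_i|\le2\Lambda$. Applying (P1) to $\hat\nu_i$ restricted to the complement of $B_i$ gives $|A_i|<\Lambda$. By (2), step 5 performs at most $2^t\Lambda^k\le p$ interpolations.

Now assume the three conditions. Call an index $i$ *light* for $x$ if $x(i)\notin B_i$. Any $s$ values determine $x$. So at most $2^t(2\Lambda)^s\le p$ instances have $s$ or more indices that are not light, and their total ν-mass is at most 1/2. The expected number of light indices is therefore at least $(t-s)/2=16k$.

The sum of $z_i$ over the light indices is at least their number minus $2M_\theta(x)$. Taking expectations and allowing for the estimation error,
$$\sum_{i=1}^tS_i(\theta(i))\ge16k-8k-\frac t{100}=6.72k .$$
Each term is at most 1.01. If fewer than $k$ terms reached 1/32, the sum would be at most $1.01k+t/32=5.01k$. Hence $\theta(i)\in A_i$ for at least $k$ indices, and θ is listed. ∎

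### A.5. Proof of Proposition 3.3

**Step 1: Matching moments.** We construct $w:\{\pm1\}^t\to[-1,1]$, supported on the set $\mathcal B$ of vectors with at most $2k$ negative entries, such that
$$\mathbb E[wg]=4^{-t}\,\mathbb Eg\quad\text{for every polynomial $g$ of degree at most }2k. \tag{3}$$
The expectations here are uniform on $\{\pm1\}^t$.

Let $z^I$ be the vector that is negative exactly on $I$. By Möbius inversion,
$$g(z)=\sum_{|S|\le2k}\Big(\sum_{I\subseteq S}(-1)^{|S\setminus I|}g(z^I)\Big)\prod_{i\in S}\frac{1-z_i}2 .$$
Thus $\mathbb Eg=\sum_{|I|\le2k}\lambda_Ig(z^I)$, where
$$\lambda_I=\sum_{S\supseteq I,\ |S|\le2k}(-1)^{|S\setminus I|}2^{-|S|}.$$
Since $|\lambda_I|\le2^t$, the function $w(z^I)=2^{-t}\lambda_I$ has the required properties.

**Step 2: The noise.** Let $r=\lfloor\eta p/2\rfloor$ and $\beta=r/p$, so that $\beta\in[\eta/4,\eta/2]$. Define
$$F(z,u)=\begin{cases}\eta,&z\notin\mathcal B,\\[2pt] 1,&z\in\mathcal B,\ u<r,\\[2pt] \dfrac{\eta+\delta4^tw(z)-\beta}{1-\beta},&z\in\mathcal B,\ u\ge r.\end{cases}$$
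We have $|\delta4^tw|\le\eta/8$. The third value is nonnegative because $\beta\le\eta/2$. It is at most η because $\beta(1-\eta)\ge\eta/8$.

Let $P_\theta$ have uniform marginal and $P_\theta(y=1\mid x)=F(z,u)$, with $z$ and $u$ computed from $(\theta,x)$. The label is always correct where $c_{k,\theta,r}=1$, and is wrong with probability at most η elsewhere. So $P_\theta$ is an η-Massart instance.

Put $\rho=\eta+\delta\le1/2$ and $\varphi_\theta(x)=F(z,u)-\rho$. The average of $F(z,\cdot)$ over $\mathbb F_p$ is $\eta+\delta4^tw(z)$. By (3), the Fourier expansion of $F-\rho$ on $\{\pm1\}^t\times\mathbb F_p$ contains only characters
$$\omega^{\ell u}\prod_{i\in S}z_i\qquad\text{with }\ell\ne0\ \text{ or }\ |S|>2k. \tag{4}$$
By Parseval and Cauchy–Schwarz, the absolute values of its coefficients sum to at most $\sqrt{2^tp}\le p$.

**Step 3: Correlations.** Each character in (4) has the form $\prod_{i=1}^t\chi_i(Z(\theta(i),x(i)))$, where more than $2k$ of the characters $\chi_i$ of Γ are nontrivial. Fix $\theta\ne\theta'$ and one such character for each of them. Their product is $\prod_if_i(x(i))$, where
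$$f_i(b)=\chi_i(Z(\theta(i),b))\,\chi_i'(Z(\theta'(i),b)).$$

Call $f_i$ *flat* if all its Fourier coefficients have modulus at most $p^{-1/3}$. By (P2), every $f_i$ is flat or identically 1. When $\theta(i)=\theta'(i)$, this follows by applying (P2) to $\chi_i\chi_i'$ and the trivial character.

Moreover, $f_i$ is flat whenever $\chi_i$ is nontrivial and $\theta(i)\ne\theta'(i)$. The polynomials θ and θ′ agree at fewer than $k$ points, so the set $I$ of flat indices has $|I|>k$.

Expanding each $f_i$ gives
$$\mathbb E_x\prod_{i\in I}f_i(x(i))=\sum_\xi\prod_{i\in I}\hat f_i(\xi_i),$$
where ξ ranges over the vectors in $\mathbb F_p^I$ with $\sum_i\xi_ix(i)=0$ for all $x$. The evaluation map $x\mapsto(x(i))_{i\in I}$ has rank $\min\{|I|,s\}$, so there are $p^{\max\{0,|I|-s\}}$ such vectors.

If $|I|\le s$, the sum has modulus at most $p^{-k/3}$. If $|I|>s$, its modulus is at most
$$p^{2|I|/3-s}\le p^{2t/3-s}\le p^{-10k}.$$
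Summing over pairs of characters, and using $k\ge25$,
$$|\mathbb E_x\varphi_\theta\varphi_{\theta'}|\le p^{2-k/3}\le\tfrac12p^{-k/4}.$$
Lemma 2.1 with $J=p^k$ and $\tau=p^{-k/8}$ completes the proof. ∎

### A.6. Proof of Theorem 3.2

For the upper bounds, fix the value of $k$ used by the target $c=c_{k,\theta,r}$, and truncate instances to their first $96k$ coordinates. By Section 2.3, it suffices to list θ under condition (1). We then include all $p+1$ thresholds for each listed polynomial. Runs with other values of $k$ obey the same resource bounds and only add candidates.

**Part 1.** Apply Lemma 2.2 with $\sigma=\epsilon/(4p)$. Run Algorithm 1 with $\mu=\epsilon/2$ and $\alpha=\mathbb 1\{y=1,\ x\notin T\}$. Under (1), we have $\mathbb E\alpha\ge\mu$. The atoms of ν are at most $\sigma/\mu=1/(2p)$, and $M_\theta\le2k$ on the support of ν. So Lemma 4.1 applies.

**Part 2.** Take $k=\lfloor\log_2(1/\epsilon)/300\rfloor$ and $\delta=\eta2^{-256k-3}$. The lower bound on ε gives $k\le k^*$ and $\epsilon\ge1/p$. If $\epsilon_0$ is small enough in terms of η, then
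$$k\ge25,\qquad \eta\ge2/p,\qquad \delta\le1/2-\eta,\qquad \delta\ge\eta\,\epsilon^{256/300}/8\ge3\epsilon .$$
Also $k\ge\log_2(1/\epsilon)/600$, so $p^{-k/8}\le\epsilon$ for large $p$. Proposition 3.3 gives error at least η+2ε. This proves the claim with $a_0=1/4800$.

**Part 3.** Let $c$ minimize the error over $\mathcal C_p$. Put $j=\lceil63\ln(256/\epsilon)\rceil$ and $\mu=(31/32)^j$, so that $1/\mu=\mathrm{poly}(1/\epsilon)$. Apply Lemma 2.2 with $\sigma=\mu/(2p)$. For all $i_1,\dots,i_j\in[t]$ and $a_1,\dots,a_j\in\mathbb F_p$, run Algorithm 1 with this μ and
$$\alpha(x)=\mathbb 1\{x\notin T\}\prod_{l=1}^j\mathbb 1\{G(a_l,x(i_l))=1\}.$$
There are $(tp)^j=p^{O(\log(1/\epsilon))}$ runs.

To see that one run succeeds, draw the indices independently and uniformly, and set $a_l=\theta(i_l)$. Write $q(x)=M_\theta(x)/t$. An instance outside $T$ is accepted with probability $(1-q)^j$. Every true positive has $q\le1/64$. Under (1), the average of $\mathbb E[\alpha\,(1/32-q)]$ over the indices is therefore
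$$\mathbb E\Big[\mathbb 1\{x\notin T\}(1-q)^j\Big(\frac1{32}-q\Big)\Big]\ge\frac\epsilon{128}\Big(\frac{63}{64}\Big)^j-\Big(\frac{31}{32}\Big)^j\ge\mu .$$
The last step uses $(63/62)^j\ge e^{j/63}\ge256/\epsilon$.

Hence some choice of indices has $\mathbb E[\alpha\,(1/32-q)]\ge\mu$. For that choice, $\mathbb E\alpha\ge\mu$ and $\mathbb E_\nu M_\theta\le t/32=4k$. The atoms of ν are at most $\sigma/\mu=1/(2p)$. So Lemma 4.1 applies. ∎

### A.7. Proof of Theorem 3.4

Put $L=\lfloor\ln(1/\epsilon)/10\rfloor$, $\ K=\lfloor L^2/20\rfloor$ and $N=m^K$. By the choice of $\epsilon_0$, we may assume that $L$ is large. The lower bound on ε gives $\ln N\le m^{1/5}\ln m$.

**Step 1: Matching moments.** Let $z\sim\mathcal N(0,1)$. We construct $w:\mathbb R\to[-1,1]$ with $w\le0$ on $(-2,2)$ and
$$\mathbb E[wf]=\tfrac12e^{-6L}\,\mathbb Ef\quad\text{for every polynomial $f$ of degree at most }K. \tag{5}$$

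Let $\Delta=4/(2L+1)$ and $a_i=2+i\Delta$ for $0\le i\le2L$. Trigonometric polynomials of period 8 and degree at most $L$ have the Lagrange basis
$$\prod_{i'\ne i}\frac{\sin(\pi(z-a_{i'})/8)}{\sin(\pi(a_i-a_{i'})/8)} .$$
Each factor in the denominator has modulus at least $|i-i'|/(2L+1)$. So each basis function is bounded by $(2L+1)^{2L}/(L!)^2\le(3e)^{2L}$.

Let $\lambda_i$ be the mean of the $i$-th basis function over a period. For every such trigonometric polynomial $f$ and every shift $a$, the sum $\sum_i\lambda_if(a_i+a)$ equals the mean of $f$.

Define a function $g$ of period 8 by $g=8\lambda_i/\Delta$ on $[a_i,a_i+\Delta)$ and $g=0$ on $[-2,2)$. Then $|g|\le e^{5L}$. Averaging the previous identity over $a\in[0,\Delta)$ gives $\hat g(0)=1$ and $\hat g(\ell)=0$ for $1\le|\ell|\le L$.

Let Π be the projection onto polynomials of degree at most $K$ in Gaussian $L^2$. The squared moduli of the Hermite coefficients of $e^{i\xi z}$ are the $\mathrm{Poisson}(\xi^2)$ probabilities. A Chernoff bound therefore gives $\|\Pi e^{i\xi z}\|_2^2\le e^{K-\xi^2/2}$. Taking $\xi=\pi\ell/4$ and summing the Fourier series,
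$$\|\Pi(g-1)\|_2\le e^{5L+K/2}\sum_{|\ell|>L}e^{-\ell^2/8}\le\tfrac12e^{-K}.$$

Polynomials of degree at most $K$ satisfy $\|f\|_2\le e^K\|f\|_1$. This is Theorem 9.22 of O'Donnell (2014) on the cube, and it passes to Gaussians by the central limit theorem. Hence $|\mathbb E[(g-1)f]|\le\|f\|_1/2$ for all such $f$.

By the Hahn–Banach theorem, there is a function $g_0$ with $|g_0|\le1/2$ and $\mathbb E[g_0f]=\mathbb E[(g-1)f]$ for all such $f$. The function $w=e^{-6L}(g-g_0-1/2)$ has the required properties.

**Step 2: The class.** Fix a set $\Theta\subset\mathbb R^m$ of $N$ unit vectors whose pairwise inner products are at most $m^{-1/4}$ in absolute value. Normalized random sign vectors suffice, since $\ln N=o(\sqrt m)$.

Let $\mathcal X=[N]$. Draw independent vectors $\Phi_x\sim\mathcal N(0,I_m)$ and independent bits $b_{\theta,x}\sim\mathrm{Bernoulli}(\beta)$, where $\beta=\eta/2$. For $\theta\in\Theta$, define
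$$c_\theta(x)=b_{\theta,x}\,\mathbb 1\{|\langle\theta,\Phi_x\rangle|\ge2\}.$$
We show that each part of the theorem holds with probability $1-o(1)$ over this draw.

**Step 3: Upper bound.** Let $V$ be symmetric with $\|V\|_F\le1$. Diagonalizing $V$ and using $\mathbb Ee^{\lambda(z^2-1)}\le e^{2\lambda^2}$ for $|\lambda|\le1/4$ gives
$$\mathbb E\exp\big(\langle V,\Phi_x\Phi_x^\top-I\rangle/4\big)\le e^{1/8}.$$
For a fixed set of $m^2$ instances, the average of $\langle V,\Phi_x\Phi_x^\top-I\rangle$ thus exceeds $8\ln N$ with probability at most $(e^{1/8}N^{-2})^{m^2}$. Take a union bound over all such sets and over a 1/2-net of at most $5^{m^2}$ matrices $V$.

Every distribution with atoms at most $m^{-2}$ is a mixture of uniform distributions on sets of size $m^2$. So with probability $1-o(1)$, every such distribution ν satisfies
$$\|\Sigma_\nu\|_F\le16\ln N,\qquad\text{where }\ \Sigma_\nu=\mathbb E_\nu\Phi_x\Phi_x^\top-I .$$
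With probability $1-o(1)$, all entries of all the $\Phi_x$ also lie in $[-m,m]$.

Apply Lemma 2.2 with accuracy ε′ and $\sigma=\epsilon'/(2m^2)$. Suppose that (1) holds with ε′ in place of ε, and let ν be the law of the positives outside $T$. Its atoms are at most $m^{-2}$, and the target satisfies $\theta^\top\Sigma_\nu\theta\ge3$.

With $m^2+1$ queries of tolerance $\epsilon'/\mathrm{poly}(m)$, we obtain $\hat\Sigma$ with $\|\hat\Sigma-\Sigma_\nu\|_F\le1$. In particular, $\|\hat\Sigma\|_F^2\le\sqrt m$. The set $A=\{v\in\Theta:v^\top\hat\Sigma v\ge2\}$ contains the target, and
$$4|A|^2\le\|\hat\Sigma\|_F^2\,\Big\|\sum_{v\in A}vv^\top\Big\|_F^2\le\sqrt m\,\Big(|A|+\frac{|A|^2}{\sqrt m}\Big).$$
Hence $|A|\le\sqrt m$. The learner lists $A$ if $|A|\le\sqrt m$, and lists nothing otherwise. By Section 2.3, this proves part 1.

**Step 4: Lower bound.** Let $P_\theta$ have uniform marginal, and write $z=\langle\theta,\Phi_x\rangle$. Set
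$$P_\theta(y=1\mid x)=\begin{cases}\eta+\eta w(z)/8,&|z|<2,\\[2pt] 1,&|z|\ge2,\ b_{\theta,x}=1,\\[2pt] \dfrac{\eta+\eta w(z)/8-\beta}{1-\beta},&|z|\ge2,\ b_{\theta,x}=0.\end{cases}$$
The first value lies in $[0,\eta]$ because $w\le0$ on $(-2,2)$. The third lies in $[0,\eta]$ as in Step 2 of Section A.5. So $P_\theta$ is an η-Massart instance.

Averaged over $b_{\theta,x}$, this probability equals $\eta+\eta w(z)/8$. By (5), its overall mean is $\rho=\eta+\delta$, where $\delta=\eta e^{-6L}/16$. For small $\epsilon_0$, we have $3\epsilon\le\delta\le1/2-\eta$.

Let $\varphi_\theta(x)=P_\theta(y=1\mid x)-\rho$. By (5), the Hermite coefficients of $w$ of degrees $1,\dots,K$ vanish. For $\theta\ne\theta'$, the Hermite expansion and the independence of the bits give, over the draw of the class,
$$|\mathbb E\,\varphi_\theta(x)\varphi_{\theta'}(x)|\le|\langle\theta,\theta'\rangle|^{K+1}\le m^{-K/4}.$$
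These products are bounded by 1 and are independent over $x$. By Hoeffding's inequality, all pairs satisfy
$$\Big|\frac1N\sum_x\varphi_\theta(x)\varphi_{\theta'}(x)\Big|\le2m^{-K/4},$$
except with probability at most $2N^2\exp(-m^{K/2}/2)=o(1)$.

Apply Lemma 2.1 with $J=N$ and $\tau=2m^{-K/8}\le\epsilon$. Any algorithm making at most $m^{K/2}$ queries of tolerance τ has error at least η+2ε on some $P_\theta$, with probability at least $1-m^{-K/4}$. Since $K=\Omega(\log^2(1/\epsilon))$, part 2 follows. ∎
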